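\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\eps}{\varepsilon}
\newcommand{\nmin}{n_{\mathsf{min}}}
\newcommand{\nmaj}{n_{\mathsf{maj}}}
\newcommand{\pmin}{\mathsf{P}_{\mathsf{min}}}
\newcommand{\pmaj}{\mathsf{P}_{\mathsf{maj}}}
\newcommand{\ptest}{\mathsf{P}_{\mathsf{test}}}
\newcommand{\pa}{\mathsf{P}_a}
\newcommand{\pb}{\mathsf{P}_b}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\LS}{\mathcal{P}_{\mathsf{LS}}(\mathcal{D})}
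\newcommand{\GS}{\mathcal{P}_{\mathsf{GS}}(\mathcal{H},\tau)}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Mus}{\mathsf{M}_{\mathsf{US}}}
\newcommand{\Price}{\mathsf{Price}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\md}{\mathsf{mid}}
\newcommand{\lo}{\mathsf{lo}}
\DeclareMathOperator{\sign}{sign}

\title{\textbf{Undersampling is Minimax Optimal for Every Convex Class of Densities, up to an Iterated Logarithm}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterji, Haque and Hashimoto proved that discarding surplus majority samples is minimax optimal under label shift when the class-conditional densities are Lipschitz on an interval. They left open whether other structure lets a learner do better. We answer this question for every convex class of densities on any feature space. With $\nmin$ minority samples and any number of majority samples, no algorithm improves on undersampling by more than a factor $O(\log^*\nmin)$, where $\log^*$ is the iterated logarithm. This factor is attained by some convex class. It reduces to a constant whenever the $L_1$ and $L_2$ density estimation risks have the same order, and without convexity the loss can be arbitrarily large. We also close the gap between their upper and lower bounds for group-covariate shift. In their model, the minimax excess risk at overlap $1-\delta$ has order $\nmaj^{-1/3}+\delta(1+\delta\nmin)^{-1/3}$, and an analogous formula holds for every dimension and H\"older exponent. In particular, undersampling is rate optimal at every fixed overlap below one.
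\end{abstract}

\section{Introduction}
Classifiers are often trained on data dominated by one group and then evaluated on all groups equally. The simplest response is \emph{undersampling}, which deletes majority samples until the groups have the same size~\cite{KM97}. It may delete almost all of the data, yet it is hard to beat on standard benchmarks~\cite{IAPL22}.

Chatterji, Haque and Hashimoto~\cite{CHH22} gave a minimax explanation for Lipschitz models on $[0,1]$. Under label shift, they showed that the minimax excess risk has order $\nmin^{-1/3}$ and that an undersampled histogram attains it. Under group-covariate shift, they reached the same conclusion when the overlap $\tau$ between the groups is at most of order $\nmin/\nmaj$. For larger overlap their bounds do not match.

Their argument computes the rate of one particular model. It therefore does not tell us whether a different model, such as a shape constraint or a latent variable structure, would make the surplus samples valuable. This leads to our question:
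\begin{center}
\emph{How much can a learner gain from the samples that undersampling deletes,\\ and which properties of the model decide this?}
\end{center}
We measure the gain by the \emph{price of undersampling}. This is the minimax excess risk of algorithms that see only the undersampled data, divided by that of unrestricted algorithms.

\begin{table}[ht]
\centering
\caption{The price of undersampling. Here $\rho=\nmaj/\nmin$ and $\delta=1-\tau$.}
\label{tab}
\medskip
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
Shift & Model & \cite{CHH22} & This paper\\
\midrule
Label & Lipschitz on $[0,1]$ & $O(1)$ & a case of the next row\\
 & convex, comparable $L_1$ and $L_2$ risks & & $O(1)$\\
 & any convex class & & $O(\log^*\nmin)$, and this is tight\\
 & nonconvex classes & & unbounded\\
\midrule
Group-covariate & Lipschitz on $[0,1]$ & $O((1+\rho\tau)^{1/3})$ &
$\Theta\big(\min\{\rho^{1/3},\,\delta^{-1}(\delta+1/\nmin)^{1/3}\}\big)$\\
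\bottomrule
\end{tabular}
\end{table}

\paragraph{Our contributions.}
Table~\ref{tab} summarizes the results. For label shift, we assume only that both class-conditional densities belong to a convex set $\cD$. We prove that classification is then as hard as estimating a member of $\cD$ in $L_1$ from $\nmin$ samples, up to a factor $O(\log^*\nmin)$, however many majority samples are available (Theorem~\ref{t:ls-lower}). An undersampled plug-in rule does at least as well as this estimation risk (Theorem~\ref{t:ls-upper}). The constants are universal, and we make no smoothness, boundedness or entropy assumption.

The iterated logarithm cannot be removed. We construct convex classes on which undersampling loses a factor of order $\log^*\nmin$ (Theorem~\ref{t:tight}). Convexity cannot be dropped either (Proposition~\ref{p:nonconvex}).

For group-covariate shift, we determine the minimax excess risk up to constants for all sample sizes and all overlaps (Theorems~\ref{t:gs-lower} and~\ref{t:gs-upper}). The optimal estimator does not need to know the overlap. The threshold $\tau\approx\nmin/\nmaj$ turns out to play no role: majority samples improve the worst-case rate only when $\tau\to1$.

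\section{Related work}
The closest work is~\cite{CHH22}, whose framework we adopt. Hang et al.~\cite{HCYL21} show that undersampled and under-bagged nearest neighbors are optimal up to logarithms under H\"older and margin conditions. Maity et al.~\cite{MSB20} find minimax rates for label shift with H\"older densities and class proportions bounded away from zero. Aghbalou et al.~\cite{ASP24} give error bounds in terms of the size of the minority class. Xia and Klusowski~\cite{XK26} give upper bounds for oversampling and undersampling over general function classes. We know of no earlier lower bound that establishes the optimality of undersampling for an arbitrary convex model.

Classification is known to be as hard as estimation in several balanced models. Marron~\cite{Mar83} showed this for smooth densities, with the risk averaged over the class proportions. Yang~\cite{Yan99} showed it for classes of conditional probabilities that satisfy a richness condition. Shrotriya and Neykov~\cite{SN22} characterize the $L_2$ estimation risk of bounded convex classes of densities. Our comparison of the two problems does not require computing either risk.

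Rates under covariate shift have been described through transfer exponents~\cite{KM21,HK19} and through the local behavior of the two marginals~\cite{SZ22,Zam26}. The overlap of~\cite{CHH22} is a different kind of condition, since it leaves a fraction $1-\tau$ of the minority distribution unrestricted.

Our proofs borrow several ideas. Revealing a random number of samples and then telescoping is familiar from Haussler's packing bound~\cite{Hau95} and from the pinning lemma~\cite{Mon08}. Lemma~\ref{l:duality} is a version of the classical minimax theorem~\cite{LeC86}. The example in Theorem~\ref{t:tight} uses almost universal hashing~\cite{CW79}, and it averages over rapidly growing scales as in the strong regularity lemma~\cite{AFKS00}. The nonconvex example is Shamir's secret sharing scheme~\cite{Sha79}. Under covariate shift, the lower bound uses Assouad's method~\cite{Tsy09}. The estimator there combines complexity regularization~\cite{Bar91} with the idea of constraining by one sample and fitting to the other~\cite{HK19}.

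\section{Setting}
We recall the framework of~\cite{CHH22}, with a general feature space and general model classes.

\subsection{Problem setup}
Features lie in a measurable space $\cX$ with a $\sigma$-finite measure, written $\mathrm{d}x$. Labels lie in $\{-1,1\}$. The learner receives $\nmaj$ samples from $\pmaj$ and $\nmin$ samples from $\pmin$, where $\nmaj\ge\nmin\ge1$. All samples are independent and their groups are known. We write $\rho=\nmaj/\nmin$. The risk of a classifier $f$ is $R(f)=\ptest(f(x)\ne y)$, where $\ptest=(\pmaj+\pmin)/2$. Algorithms are jointly measurable and may be randomized.

Let $T_0=1$ and $T_{j+1}=2^{T_j}$, and define $\log^*t=\min\{j\ge1:T_j\ge t\}$. We set $\sign(0)=1$.

\subsection{Types of distribution shift}
\subsubsection{Label shift}
Let $\cD$ be a nonempty set of probability densities on $\cX$. In the class $\LS$, majority samples have label $1$ and feature density $p_1\in\cD$. Minority samples have label $-1$ and feature density $p_{-1}\in\cD$. The model of~\cite{CHH22} is the convex set of $1$-Lipschitz densities on $[0,1]$.

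Our bounds involve the minimax risks of estimating $p\in\cD$ from $m$ independent samples:
\[
D(m)=\inf_{\hat p}\sup_{p\in\cD}\E\|\hat p-p\|_1,\qquad
D_2(m)=\inf_q\inf_{\hat p}\sup_{p\in\cD}\Big(\E\int\frac{(\hat p-p)^2}{q}\dx\Big)^{1/2}.
\]
Here $\hat p$ is any real-valued estimator and $q$ ranges over strictly positive probability densities. By Cauchy--Schwarz, $\kappa(m):=D_2(m)/D(m)$ lies in $[1,\infty]$. We set $\kappa(m)=1$ if $D(m)=0$.

\subsubsection{Group-covariate shift}
Here the groups have feature distributions $\pa$ (majority) and $\pb$ (minority), both with densities. They share a regression function $\eta(x)=\E[y\mid x]$, which belongs to a class $\cH$ of measurable functions from $\cX$ to $[-1,1]$. The class $\GS$ contains all such pairs whose overlap $1-\mathrm{TV}(\pa,\pb)$ is at least $\tau$.

We say that $\cH$ has \emph{exponent} $s>0$ if the following hold for some constants $A,a>0$.
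\begin{itemize}
\item[(H1)] For each $\gamma\in(0,1]$, the class $\cH$ can be partitioned into at most $\exp(A\gamma^{-s})$ sets of diameter at most $\gamma$ in the supremum norm.
\item[(H2)] For each integer $K\ge1$ there are disjoint sets $I_0,\dots,I_K$ of finite positive measure with the following property. For all $0<\gamma\le aK^{-1/s}$ and $v\in\{-1,1\}^K$, some $\eta_v\in\cH$ equals $0$ on $I_0$ and $\gamma v_j$ on $I_j$ for $1\le j\le K$.
\end{itemize}
For any $\beta>0$, the $[-1,1]$-valued functions in a $\beta$-H\"older ball on $[0,1]^d$ have exponent $d/\beta$. Indeed, (H1) is the entropy bound of Kolmogorov and Tikhomirov~\cite{KT59}, and (H2) follows by placing smooth bumps with flat tops in $K+1$ disjoint cubes with sides of order $K^{-1/d}$. The model of~\cite{CHH22} has exponent $1$.

\section{Lower bounds on the minimax excess risk}
\paragraph{Minimax excess risk and the price of undersampling.}
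For a class $\cP$ of pairs $(\pmaj,\pmin)$, let
\[
\M(\cP)=\inf_{\mathcal A}\ \sup_{(\pmaj,\pmin)\in\cP}\E\big[R(\mathcal A^{\mathcal S})-\inf_fR(f)\big],
\]
where $\mathcal A^{\mathcal S}$ is the output of algorithm $\mathcal A$ on the training set $\mathcal S$. The undersampled dataset consists of all minority samples and $\nmin$ majority samples chosen at random without replacement. Let $\Mus(\cP)$ be the same infimum over algorithms that see only this dataset. Equivalently, $\Mus(\cP)$ is $\M(\cP)$ with $\nmaj$ replaced by $\nmin$. We define
\[
\Price(\cP)=\Mus(\cP)/\M(\cP)\ge1,
\]
with the convention $0/0=1$.

\subsection{Label shift lower bounds}
Our main lower bound needs only convexity.

\begin{theorem}\label{t:ls-lower}
There is a universal constant $c>0$ such that, for every convex class $\cD$ and all sample sizes,
\[
\M(\LS)\ \ge\ \frac{c\,D(\nmin)}{\log^*\min\{\nmin,\kappa(\nmin)\}}.
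\]
\end{theorem}

The proof is in Appendix~\ref{a:ls-lower}. The right side does not involve $\nmaj$, and the proof applies even if $p_1$ is given to the learner.

The hard instances come from a nearly least favorable prior for density estimation. We draw the minority density from this prior, and take the majority density to be its posterior mean given some auxiliary samples. The learner must then find the sign of the remaining estimation error at each point. This may be easy if the new samples move the posterior mean a long way. Convexity lets us average $k$ independent copies of the instance, so that each copy receives only a $1/k$ share of the new samples. Roughly, one value of $k$ handles errors between $k$ and $2^{\sqrt k}$ times their mean size, and $\log^*\nmin$ values cover all sizes.

For H\"older classes of densities on $[0,1]^d$, the classical $L_1$ and $L_2$ rates are both $m^{-\beta/(2\beta+d)}$ (see~\cite{YB99}), so $\kappa$ is bounded. The case $\beta=d=1$ recovers the order of~\cite[Theorem~4.1]{CHH22}. The theorem also applies to monotone densities, to classes defined by moment constraints, and to the set of all mixtures of any fixed family of densities.

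\subsection{Group-covariate shift lower bounds}
For a class of exponent $s$, put $r=1/(2+s)$, $\delta=1-\tau$ and
\[
\Psi=\frac1{\nmaj^{r}}+\frac{\delta}{(1+\delta\nmin)^{r}}.
\]

\begin{theorem}\label{t:gs-lower}
Under (H2), for all sample sizes and all $\tau\in[0,1]$, we have $\M(\GS)\ge c\,\Psi$, where $c>0$ depends only on $a$ and $s$.
\end{theorem}

The proof is in Appendix~\ref{a:gs-lower}. For $s=1$, the bound in~\cite[Theorem~4.2]{CHH22} has order $(\nmin+\tau\nmaj)^{-1/3}$, which is always $O(\Psi)$. At $\tau=1/2$ it has order $\nmaj^{-1/3}$, while $\Psi$ has order $\nmin^{-1/3}$. Their construction spreads the shared mass over the whole domain. Ours puts a fraction $\delta$ of the minority group in a region that contains no majority mass.

\section{Upper bounds on the excess risk}
We now give estimators to go with the two lower bounds.

\subsection{Label shift upper bounds}
\paragraph{Undersampled plug-in estimator.}
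Fix a density estimator $\hat p$ for $\nmin$ samples. Apply it to each class of the undersampled dataset to obtain $\hat p_1$ and $\hat p_{-1}$, and predict $\sign(\hat p_1-\hat p_{-1})$.

\begin{theorem}\label{t:ls-upper}
For every class $\cD$ we have $\Mus(\LS)\le D(\nmin)$. If $\cD$ is convex, then for a universal constant $C$,
\[
\Price(\LS)\le C\log^*\min\{\nmin,\kappa(\nmin)\}.
\]
\end{theorem}

The first claim is the standard plug-in inequality, recalled in Appendix~\ref{a:ls-upper}. The second combines it with Theorem~\ref{t:ls-lower}. Thus the near optimality of undersampling can be certified for a model whose minimax rate is unknown.

\subsection{Group-covariate shift upper bounds}
\paragraph{Two-stage estimator.}
Let $L_a(g)$ and $L_b(g)$ be the averages of $(y-g(x))^2$ over the majority and minority samples. Put $\eps=\nmaj^{-r}$.
\begin{enumerate}
\item Form a set $\mathcal N$ by taking one function from each cell of the partition in (H1) at scale $\eps$. Keep the functions that fit the majority sample well:
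\[
W=\big\{g\in\mathcal N:L_a(g)\le\min_{\mathcal N}L_a+(64A+66)\eps^2\big\}.
\]
\item For each integer $j\ge0$, form $W_j\subseteq W$ by taking one element of $W$ from each cell at scale $2^{-j}$ that meets $W$. Let $\ell_j=A2^{js}+j+1$.
\item Let $(\hat\jmath,\hat g)$ minimize $L_b(g)+32\ell_j/\nmin$ over $j\ge0$ and $g\in W_j$. Predict $\sign(\hat g)$.
\end{enumerate}
The estimator uses neither $\tau$ nor the feature distributions.

\begin{theorem}\label{t:gs-upper}
Under (H1), for all sample sizes and all $\tau\in[0,1]$, the two-stage estimator has expected excess risk at most $C\Psi$ on $\GS$, where $C$ depends only on $A$ and $s$.
\end{theorem}

The proof is in Appendix~\ref{a:gs-upper}. For a class of exponent $s$, Theorems~\ref{t:gs-lower} and~\ref{t:gs-upper} give $\M\asymp\Psi$. Taking $\nmaj=\nmin$ in them gives $\Mus\asymp\nmin^{-r}$. Hence
\[
\Price(\GS)\asymp\min\Big\{\rho^{r},\ \frac{(\delta+1/\nmin)^r}{\delta}\Big\},
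\]
where the second entry is infinite if $\delta=0$. Along any sequence of problems, undersampling is therefore rate optimal if and only if $\min\{\rho,1/(1-\tau)\}$ stays bounded.

\section{When majority samples help under label shift}
The next result shows that Theorems~\ref{t:ls-lower} and~\ref{t:ls-upper} have the right dependence on $\nmin$.

\begin{theorem}\label{t:tight}
There is a universal constant $c>0$ with the following property. For every $\nmin$ there is a convex class $\cD$ on a finite set such that, for all $\nmaj\ge\nmin^3$,
\[
\Price(\LS)\ge c\log^*\nmin.
\]
\end{theorem}

So for $\nmaj\ge\nmin^3$, the largest price over convex classes is $\Theta(\log^*\nmin)$. The construction is in Appendix~\ref{a:tight}. Its features contain a bit that is masked by a secret key. A balanced sample is too small to reveal the key, whereas a large majority sample reveals the keys that are common in the majority class. The main difficulty is to ensure that taking the convex hull creates no other hard instances. We do this by giving the features $J\asymp\log^*\nmin$ levels of resolution. At level $j+1$ the learner can nearly match the Bayes rule of level $j$, so its losses telescope.

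Without convexity, a single extra majority sample can be decisive.

\begin{proposition}\label{p:nonconvex}
For every $\nmin$ and $\eps>0$ there is a finite class $\cD$ such that $\Mus(\LS)\ge1/2-\eps$, while $\M(\LS)\le\eps$ whenever $\nmaj>\nmin$.
\end{proposition}

The proof is in Appendix~\ref{a:nonconvex}.

\section{Discussion}
Under label shift, the optimality of undersampling is a consequence of convexity, up to a factor of $\log^*\nmin$ that is sometimes necessary. To gain more in the minimax sense, a model must be nonconvex, treat the two labels differently, or couple the two densities, as a margin condition does. Under group-covariate shift, a fixed overlap below one never improves the worst-case rate.

These results concern statistical limits only. We have not optimized the universal constants, which are poor, and we have not considered computation. The class in Theorem~\ref{t:tight} is artificial and depends on $\nmin$. It would be interesting to find the largest price over convex classes at intermediate imbalance ratios.

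\appendix
\section{Technical tools}
\subsection{Reduction to a Bayes risk}
Under label shift, write $g=p_1-p_{-1}$. Then $R(f)=\frac12-\frac14\int fg\dx$, so
\begin{equation}\label{e:excess}
R(f)-\inf_{f'}R(f')=\frac14\int(|g|-fg)\dx.
\end{equation}

\begin{lemma}\label{l:bayes}
Let $(p_1,p_{-1})$ be a random pair in $\cD\times\cD$, and let the data be drawn from this pair. Let $\cG$ be a $\sigma$-field with respect to which the data are measurable. Then every algorithm has worst-case expected excess risk at least
\[
\frac14\int\E\Big[|g(x)|-\big|\E[g(x)\mid\cG]\big|\Big]\dx,
\]
and the integrand is nonnegative.
\end{lemma}
\begin{proof}
Averaging the prediction over the algorithm's internal randomness gives a $\cG$-measurable $f(x)\in[-1,1]$. Hence $\E[f(x)g(x)]\le\E|\E[g(x)\mid\cG]|$. Now average~\eqref{e:excess} over the pair and the data. Nonnegativity is Jensen's inequality.
\end{proof}

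\subsection{Least favorable priors for density estimation}
For a finitely supported prior $\pi$ on $\cD$, let $B_\pi(m)=\inf_{\hat p}\E\|\hat p-p\|_1$ be the Bayes risk with $p\sim\pi$ and $m$ samples.

\begin{lemma}\label{l:duality}
We have $D(m)=\sup_\pi B_\pi(m)$. If $\cD$ is convex, then also $\sup_\pi B_\pi(3m)\ge D(m)/12$.
\end{lemma}
\begin{proof}
Clearly $B_\pi(m)\le D(m)$. Fix $b>\sup_\pi B_\pi(m)$ and a finite set $F\subseteq\cD$. The vectors in $\mathbb R^F$ that dominate the risk vector of some estimator form a convex set. If this set missed $(-\infty,b)^F$, a separating hyperplane would give a prior with Bayes risk at least $b$. So some estimator, which we may take to be nonnegative, has risk at most $b$ on $F$.

To pass from $F$ to $\cD$, let $\mathcal K$ be the set of $[0,1]$-valued elements of $L^\infty(\cX^m\times\cX\times(0,\infty))$. It is weak-$*$ compact. For $\phi\in\mathcal K$, define
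\[
r_p(\phi)=\iiint p^{\otimes m}(S)\,\big|\phi(S,x,u)-\one(p(x)>u)\big|\,\mathrm du\dx\,\mathrm dS.
\]
The integrand is nonnegative and affine in $\phi$. By restricting $(x,u)$ to sets of finite measure, we see that $r_p$ is a supremum of weak-$*$ continuous functions. Thus $\{r_p\le b\}$ is closed. For $\phi=\one(\hat p_S(x)>u)$ with $\hat p\ge0$, the value $r_p(\phi)$ is the risk of $\hat p$ at $p$. These closed sets therefore have the finite intersection property, and some $\phi$ lies in all of them. The estimator $\int_0^\infty\phi\,\mathrm du$, set to zero where it is infinite, has risk at most $r_p(\phi)\le b$ at every $p$. Hence $D(m)\le b$.

For the second claim, fix $p_0\in\cD$ and a prior $\pi$. Let $\pi'$ be the law of $\frac56p_0+\frac16p$ with $p\sim\pi$. Draw $3m$ samples from this mixture and reveal which component produced each one. By Markov's inequality, with probability at least $1/2$ at most $m$ of them come from $p$. This event is independent of $p$, so $B_{\pi'}(3m)\ge\frac12\cdot\frac16B_\pi(m)$.
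\end{proof}

\section{Proofs in the label shift setting}
Throughout this appendix, $m=\nmin$, $\M=\M(\LS)$ and $\Mus=\Mus(\LS)$.

\subsection{Proof of Theorem~\ref{t:ls-lower}}\label{a:ls-lower}
Write $D=D(m)$ and $\kappa=\kappa(m)$, and assume $D>0$. By Lemma~\ref{l:duality}, there is a finitely supported prior $\pi$ with $B_\pi(3m)\ge D/13$. Draw $p\sim\pi$, and then draw $\xi_1,\xi_2,\dots$ independently from $p$. Let $\cF_t$ be generated by $\xi_1,\dots,\xi_t$, and let $\bar p_t=\E[p\mid\cF_t]$. By convexity, $\bar p_t\in\cD$.

If $\kappa<\infty$, choose a positive density $q$ for which some estimator satisfies $\sup_{p}\E\int(\hat p-p)^2/q\le2\kappa^2D^2$. Otherwise let $q$ be any positive density. For fixed $x$ and $t\ge m$, define
\[
Z=p(x)-\bar p_m(x),\qquad Z_t=\E[Z\mid\cF_t],\qquad b_t=\E\big[|Z-Z_t|\,\big|\,\cF_t\big],\qquad h=\E|Z|+Dq(x).
\]
We suppress $x$ in the notation. For any $\cF_m$-measurable estimator $\hat p$, we have $|p-\bar p_m|\le|p-\hat p|+|\E[p-\hat p\mid\cF_m]|$, so $\int\E|Z|\dx\le2D$. Also, the posterior mean minimizes the quadratic Bayes risk at each $x$. Thus
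\begin{equation}\label{e:h}
\int h\dx\le3D,\qquad\int\frac{\E Z^2}{h}\dx\le2\kappa^2D.
\end{equation}

Given $w\in(0,1]$, we use two random times. Let $s$ be uniform on $\{m,\dots,2m-1\}$, let $N\sim\mathsf{Bin}(m,w)$, and put $t=s+N\le3m$. Here $s$ and $N$ are independent of each other and of $(p,\xi_1,\xi_2,\dots)$.

The first lemma gives a lower bound from a mixture of $k$ copies of the prior.

\begin{lemma}\label{l:mixture}
For every integer $k\ge1$ and every $0<w\le1/k$,
\[
\frac{4\M}{kw}\ge\int\E\big(b_t-2|Z_t-Z_s|-6(k-1)h\big)_+\dx.
\]
\end{lemma}
\begin{proof}
Take independent copies $(p^i,\xi^i,s_i)$ of $(p,\xi,s)$ for $1\le i\le k$. Fix $p_0\in\cD$ and set
\[
p_1=(1-kw)p_0+w\sum_{i=1}^k\bar p^{\,i}_{s_i},\qquad p_{-1}=(1-kw)p_0+w\sum_{i=1}^kp^i.
\]
Both densities belong to $\cD$. Draw the majority sample from $p_1$ using fresh randomness. To generate each minority point, independently choose component $i\ge1$ with probability $w$, and component $0$ with probability $1-kw$. For component $0$, draw from $p_0$. For component $i\ge1$, use the next unused term of $\xi^i_{s_i+1},\xi^i_{s_i+2},\dots$. Given $(p^i,s_i,\xi^i_1,\dots,\xi^i_{s_i})_{i\le k}$, which determines the pair, the data have the required law.

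Let $N_i\sim\mathsf{Bin}(m,w)$ count the uses of component $i$, and put $t_i=s_i+N_i$. Let $\cG$ be generated by the data, the chosen components, and $(s_i,\xi^i_1,\dots,\xi^i_{t_i})_{i\le k}$. Since $p_1$ is a function of the last collection, the majority sample carries no further information about the $p^i$. Given $\cG$, the $p^i$ are therefore independent, and each has its posterior law after $t_i$ observations.

Fix $x$. Put $X_i=Z^i_{t_i}-Z^i_{s_i}$, $Y_i=Z^i-Z^i_{t_i}$, $X=\sum_iX_i$ and $b^i=b^i_{t_i}$. Then $-g(x)/w=X+\sum_iY_i$. The variable $X$ is $\cG$-measurable. Given $\cG$, the $Y_i$ are independent and centered, with $\E[|Y_i|\mid\cG]=b^i$. By Jensen's inequality, for each $i$,
\[
\E\Big[\big|X+\textstyle\sum_lY_l\big|\,\Big|\,\cG\Big]\ge\E\big[|X+Y_i|\,\big|\,\cG\big]\ge\max\{|X|,\ b^i-|X|\}.
\]
Consequently,
\[
\frac{\E[|g|\mid\cG]-|\E[g\mid\cG]|}{w}\ge\max_i(b^i-2|X|)_+\ge\sum_{i=1}^k\Big(b^i-2|X_i|-\sum_{l\ne i}(b^l+2|X_l|)\Big)_+.
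\]
The last step holds because at most one summand is positive: positivity of the $i$th requires $b^i>b^l$ for all $l\ne i$.

Now condition on all the times and on copy $i$. For $l\ne i$, both $b^l$ and $|X_l|$ have conditional mean at most $2\E|Z|\le2h$. By Jensen's inequality, the $i$th summand has expectation at least $\E(b_t-2|Z_t-Z_s|-6(k-1)h)_+$. Lemma~\ref{l:bayes} completes the proof.
\end{proof}

The second lemma shows that the posterior mean moves little between times $s$ and $t$ when $w$ is small.

\begin{lemma}\label{l:increment}
For every $x$, every $\Lambda\ge1$ and every $\zeta\in(0,1]$,
\[
\E\Big[\one(|Z_s|\le\Lambda h)\big(|Z_t-Z_s|-\zeta(h+|Z_s|)\big)_+\Big]\le\frac{2wh}{\zeta}\log(4\Lambda).
\]
\end{lemma}
\begin{proof}
Let $\Phi$ be the convex $C^1$ function with $\Phi(0)=\Phi'(0)=0$ and $\Phi''(z)=\one(|z|\le3\Lambda h)/(h+|z|)$. Then $|\Phi'|\le\log(4\Lambda)$. If $|z|\le\Lambda h$ and $u=h+|z|$, then $\Phi''\ge1/(2u)$ on $[z-\zeta u,z+\zeta u]$. Outside this interval, $\Phi'$ therefore differs from $\Phi'(z)$ by at least $\zeta/2$. It follows that for all $z$ and $z'$,
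\[
\Phi(z')-\Phi(z)-\Phi'(z)(z'-z)\ge\frac\zeta2\,\one(|z|\le\Lambda h)\big(|z'-z|-\zeta(h+|z|)\big)_+.
\]
Substitute $z=Z_s$ and $z'=Z_t$. The linear term has mean zero by the martingale property. The sequence $\varphi_j=\E\Phi(Z_j)$, $j\ge m$, is nondecreasing and lies in $[0,h\log(4\Lambda)]$. Each of its increments is counted at most $N$ times in $\sum_{j=m}^{2m-1}(\varphi_{j+N}-\varphi_j)$. Hence
\[
\E[\Phi(Z_t)-\Phi(Z_s)]\le\frac{\E N}{m}\,h\log(4\Lambda)=wh\log(4\Lambda).\qedhere
\]
\end{proof}

We now apply the two lemmas at a sequence of scales.

\begin{proof}[Proof of Theorem~\ref{t:ls-lower}]
Let $\tilde p(x)$ be the smallest posterior median of $p(x)$ given $\cF_{3m}$, and put $V=|p(x)-\tilde p(x)|$. Then $\int\E V\dx\ge B_\pi(3m)\ge D/13$. A median minimizes the mean absolute error, so for $m\le j\le3m$,
\begin{equation}\label{e:median}
\E[V\mid\cF_j]\le b_j\qquad\text{and}\qquad\E[V\mid\cF_j]\le W_j:=\E[|Z|\mid\cF_j].
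\end{equation}
Put $U=h+W_s$. Then $U\ge h+|Z_s|$ and $\E U\le2h$. The joint law of $(U,V)$ does not depend on $w$.

\emph{Choice of scales.} Let $\zeta=10^{-4}$, $a_1=10^9$ and $a_{j+1}=2^{a_j}$. Set
\[
w_j=a_j^{-2},\qquad k_1=1,\quad k_j=a_j^2\ \ (j\ge2),\qquad\Lambda_0=1,\quad\Lambda_j=a_{j+1}^2/\zeta\ \ (j\ge1).
\]
For $j\ge1$ we then have $k_j-1\le\zeta\Lambda_{j-1}$ and $\log(4\Lambda_j)\le2a_j$.

Let $E_j=\{\Lambda_{j-1}h\le U<\Lambda_jh\}$. On this event, $(k_j-1)h\le\zeta U$ and $|Z_s|\le\Lambda_jh$. The event is determined by $s$ and $\xi_1,\dots,\xi_s$, so~\eqref{e:median} gives $\E[\one_{E_j}b_t]\ge\E[\one_{E_j}V]$. Apply Lemma~\ref{l:mixture} with $(k_j,w_j)$, use $(y)_+\ge\one_{E_j}y$, and then apply Lemma~\ref{l:increment}. This gives
\[
\frac{4\M}{k_jw_j}\ge\int\Big(\E\big[\one_{E_j}(V-8\zeta U)\big]-\frac{8h}{\zeta a_j}\Big)\dx.
\]
Sum over $1\le j\le J$, noting that $\sum_j8/(\zeta a_j)\le2\zeta$. With~\eqref{e:h} we obtain
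\begin{equation}\label{e:sum}
4(a_1^2+J)\,\M\ge\frac D{13}-54\zeta D-\Gamma_J\ge0.07D-\Gamma_J,
\end{equation}
where $\Gamma_J=\int\E[V\one(U\ge\Lambda_Jh)]\dx$. It remains to bound this tail term, which we do in two ways.

\emph{The tail when $J=\log^*m$.} Here $a_{J+1}\ge\max\{m,1/\zeta\}$, so $mw_{J+1}\le\zeta$. With $w=w_{J+1}$ we get $\E|Z_t-Z_s|\le2h\Pr(N\ge1)\le2\zeta h$. Apply Lemma~\ref{l:mixture} with $(k_{J+1},w_{J+1})$ and restrict to the event $\{U\ge\Lambda_Jh\}$, as above. This gives
\[
4\M\ge\Gamma_J-\int(4\zeta h+6\zeta\,\E U)\dx\ge\Gamma_J-48\zeta D.
\]

\emph{The tail when $\kappa<\infty$ and $J=\log^*\kappa$.} Here $\Lambda_J\ge\kappa^2/\zeta$. By~\eqref{e:median} and~\eqref{e:h},
\[
\Gamma_J\le\int\E\big[W_s\one(W_s\ge(\Lambda_J-1)h)\big]\dx\le\frac1{\Lambda_J-1}\int\frac{\E Z^2}h\dx\le4\zeta D.
\]

In both cases, \eqref{e:sum} yields $4(a_1^2+J+1)\M\ge0.06D$. Since $J\ge1$ and $a_1$ is a universal constant, the theorem follows by taking the smaller value of $J$.
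\end{proof}

\subsection{Proof of Theorem~\ref{t:ls-upper}}\label{a:ls-upper}
Put $\hat g=\hat p_1-\hat p_{-1}$. Pointwise,
\begin{equation}\label{e:plugin}
|g|-g\sign(\hat g)\le2|\hat g-g|.
\end{equation}
By~\eqref{e:excess}, the excess risk is at most $\frac12(\|\hat p_1-p_1\|_1+\|\hat p_{-1}-p_{-1}\|_1)$. Each class of the undersampled dataset consists of $m$ independent draws from its density. Taking expectations and optimizing over $\hat p$ gives $\Mus\le D(m)$. The bound on the price now follows from Theorem~\ref{t:ls-lower}.\qed

\subsection{Proof of Theorem~\ref{t:tight}}\label{a:tight}
We first build the class. We then bound $\Mus$ from below and $\M$ from above. Define powers of two by
\[
K_1=16,\qquad L_j=K_j^{13K_j^6},\qquad K_{j+1}=2K_j^{4L_j}.
\]
Fix $J\ge2$. Put $\ell=K_{J+1}$ and $N_j=K_j^4\ell$, and let $\cU=\{1,\dots,2^\ell\}$ be the set of \emph{keys}. For $j<J$, note that $N_j$ divides $N_{j+1}$ and that $L_j\le N_j$.

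\begin{lemma}\label{l:hash}
For $1\le j\le J$ there are sets $\Sigma_j$ of size $K_j^4$ and maps $\psi_{j,i}:\cU\to\Sigma_j$, indexed by $i\in\mathbb Z/N_j\mathbb Z$, such that:
\begin{itemize}
\item[(a)] if $u\ne u'$, then $\psi_{j,i}(u)=\psi_{j,i}(u')$ for at most a fraction $K_j^{-3}$ of the indices $i$;
\item[(b)] if $j<J$, then $\psi_{j+1,i}(u)$ determines $\psi_{j,i+1}(u),\dots,\psi_{j,i+L_j}(u)$, with indices reduced modulo $N_j$.
\end{itemize}
\end{lemma}
\begin{proof}
For each $j$, take $N_j$ independent uniformly random maps $\chi_{j,i}$ from $\cU$ to a set of size $2K_j^3$. The number of collisions of a fixed pair of keys is binomial with mean $K_j\ell/2$. By the Chernoff bound, it exceeds twice its mean with probability at most $e^{-K_j\ell/6}<4^{-\ell}$. A union bound over pairs shows that some choice satisfies (a). Set $\psi_{1,i}=\chi_{1,i}$ and $\psi_{j+1,i}=(\chi_{j+1,i},\psi_{j,i+1},\dots,\psi_{j,i+L_j})$. The first takes at most $K_1^4$ values, and the second at most $2K_{j+1}^3K_j^{4L_j}=K_{j+1}^4$.
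\end{proof}

\paragraph{The class.}
The space $\cX$ carries the counting measure and has two kinds of points. A \emph{clue point} is $(j,i,z,b)$ with $j\le J$, $i\in\mathbb Z/N_j\mathbb Z$, $z\in\Sigma_j$ and $b\in\{-1,1\}$. A \emph{main point} is $(j,i,z,t)$ with $j,i,z$ as before and $t\in\{-1,1\}^{\cU}$. The size of $\cX$ depends only on $J$. Assume that $m\ge|\cX|$, so in particular $m\ge\ell^5$. Put
\[
\eps=\frac{\ell^2}m,\qquad\alpha=\sum_{j\le J}\frac{N_j}{mK_j^6}\le\frac\ell m.
\]
Then $\alpha+\eps\le1/2$. For $\theta=(u,v)\in\Theta:=\cU\times\{-1,1\}$, define a probability mass function by
\begin{align*}
p_\theta(j,i,z,b)&=\frac{\one(z=\psi_{j,i}(u),\ b=v)}{mK_j^6},\\
p_\theta(j,i,z,t)&=\frac1{JN_j2^{|\cU|}}\Big[\frac{1-\alpha-\eps}{K_j^4}+\eps\,\one(z=\psi_{j,i}(u))\,(1+vt_u)\Big].
\end{align*}
Let $\cD$ consist of all mixtures $p_\mu=\sum_\theta\mu(\theta)p_\theta$, where $\mu$ is a probability measure on $\Theta$.

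For a signed measure $\sigma$ on $\Theta$, define
\begin{gather*}
Q_j\sigma(i,z,t)=\sum_{(u,v):\,\psi_{j,i}(u)=z}\sigma(u,v)(1+vt_u),\\
\|\sigma\|_{(j)}=\E_{i,t}\sum_z|Q_j\sigma(i,z,t)|,\qquad
F_j(\sigma)=\E_i\sum_z\big|\sigma\{\psi_{j,i}(u)=z\}\big|,
\end{gather*}
where $i$ and $t$ are uniform. The $L_1$ norm of $p_\lambda-p_\mu$ on the main points is $\frac\eps J\sum_j\|\lambda-\mu\|_{(j)}$. With $c_u=\sigma(u,1)-\sigma(u,-1)$, we have
\begin{equation}\label{e:norms}
\|\sigma\|_{(j)}\le|\sigma|(\Theta),\qquad\|\sigma\|_{(j)}\le F_j(\sigma)+K_j^2\Big(\sum_uc_u^2\Big)^{1/2}.
\end{equation}
The first bound is the triangle inequality. For the second, apply $\E_t|\sum c_ut_u|\le(\sum c_u^2)^{1/2}$ to the keys with a given hash $z$, and then use Cauchy--Schwarz over the $K_j^4$ values of $z$.

\begin{lemma}\label{l:us-hard}
For this class, $\Mus\ge\eps/8$.
\end{lemma}
\begin{proof}
Let $u$ be uniform on $\cU$, and take $p_1=p_{(u,1)}$ and $p_{-1}=p_{(u,-1)}$. Let $S$ be the undersampled dataset. We first show that $S$ says little about $u$.

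Let $q_v$ be the law obtained from $p_{(u,v)}$ by replacing $z$, and also $t$ at main points, by independent uniform values. It does not depend on $u$. The two laws give the same mass to the main points, so these points contribute at most $\sum(p_{(u,v)}-q_v)^2/q_v\le2\eps^2K_J^4/(1-\alpha)\le4\eps^2\ell$ to the KL divergence. Hence
\[
\mathrm{KL}(p_{(u,v)}\|q_v)\le\sum_j\frac{N_j}{mK_j^6}\log K_j^4+4\eps^2\ell.
\]
The mutual information $I$ between $u$ and $S$ is at most $2m$ times this bound. In bits,
\[
I\le8\ell\sum_jK_j^{-2}\log_2K_j+12\le\frac\ell7+12\le\frac\ell4-1.
\]

Let $\pi_S$ be the posterior of $u$, and let $H_S=\{u':\pi_S(u')>2^{-\ell/2}\}$. Put $\beta=\Pr(u\in H_S)=\E\,\pi_S(H_S)$. Since $|H_S|\le2^{\ell/2}$, the conditional entropy of $u$ satisfies $\ell-I\le1+\beta\ell/2+(1-\beta)\ell$. Thus $\beta\le1/2$.

The true difference of mixing measures has $\|\cdot\|_{(j)}$ equal to $2$ for every $j$. Its posterior mean is $\bar\sigma(u',v)=v\pi_S(u')$, and $F_j$ vanishes on the restriction of $\bar\sigma$ to any set of keys. Use the first bound of~\eqref{e:norms} on $H_S$ and the second on its complement:
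\[
\E\|\bar\sigma\|_{(j)}\le2\beta+2K_j^22^{-\ell/4}\le3/2.
\]
Lemma~\ref{l:bayes}, restricted to the main points, gives $\Mus\ge\frac\eps4(2-\frac32)$.
\end{proof}

Next we show that the whole class is easier when the majority distribution is known.

\begin{lemma}\label{l:known}
Let $p_1=p_\lambda$ and $p_{-1}=p_\mu$. There is an algorithm that uses only $\lambda$ and the minority sample, and has expected excess risk at most $4\eps/J$ for all $\lambda$ and $\mu$.
\end{lemma}
\begin{proof}
Put $\sigma=\lambda-\mu$. We write $\lambda(u)$ and $\mu(u)$ for the marginal masses of a key, and $\gamma(u)=\lambda(u)+\mu(u)$. We identify a set of keys with its preimage in $\Theta$.

\emph{The classifier.} It outputs $1$ on clue points and on main points of level $1$. Fix $j<J$ and write $K=K_j$. We describe the output on main points of level $j+1$.

Let $H=\{u:\lambda(u)>K^{-2}\}$, which the learner knows. For each index $i$, define the \emph{tag} of $\theta=(u,v)$ by
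\[
\omega_i(\theta)=\big(z,\ v\,\one(z\in\psi_{j,i}(H))\big),\qquad\text{where }z=\psi_{j,i}(u).
\]
The tag takes at most $2K^4$ values. A minority clue point with index $(j,i)$ reveals the tag of a draw from $\mu$. Call $i$ \emph{lucky} if the minority sample has at least $K^6$ such points. For lucky $i$, let $\hat\mu_i$ be the empirical law of their tags, and put $\phi_i(\omega)=\sign(\lambda\{\omega_i=\omega\}-\hat\mu_i(\omega))$. For other $i$, put $\phi_i\equiv1$.

Given a main point $(j+1,i',z',t)$, choose $i$ uniformly among the lucky indices in $i'+1,\dots,i'+L_j$ modulo $N_j$. If there are none, choose uniformly among all of these indices. Use Lemma~\ref{l:hash}(b) to read off from $z'$ the value $z$ of $\psi_{j,i}$. If $z\notin\psi_{j,i}(H)$, output $\phi_i(z,0)$. Otherwise output $\phi_i(z,t_{u'})$, where $u'$ is the smallest key in $H$ with $\psi_{j,i}(u')=z$. When $z'$ is outside the range of $\psi_{j+1,i'}$, the two densities agree and the output does not matter.

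Call this classifier $f$. By~\eqref{e:excess}, the main points contribute $\frac\eps{4J}\sum_{j=1}^J(\|\sigma\|_{(j)}-\val_j)$ to its expected excess risk, where
\[
\val_j=\E\sum_zf(j,i',z,t)\,Q_j\sigma(i',z,t)=\sum_{(u,v)}\sigma(u,v)\,\E\big[f(j,i',\psi_{j,i'}(u),t)\,\big|\,t_u=v\big].
\]
The expectation is over uniform $i'$ and $t$, the sample, and the classifier's randomness. We will compare $\val_{j+1}$ with $\|\sigma\|_{(j)}$ through the quantity
\[
G=\E_i\sum_\omega\big|\sigma\{\omega_i=\omega\}\big|,\qquad i\text{ uniform}.
\]

\emph{Lower bound on $\val_{j+1}$.} The numbers of clue points with the various indices $(j,i)$ are cells of a multinomial vector, each with probability $1/(mK^6)$. Their joint law is invariant under cyclic shifts, and $i'$ is uniform modulo $N_j$. So the chosen index $i$ is uniform.

With $n_0=K^6$, a given index is lucky with probability at least
\[
\binom m{n_0}(mn_0)^{-n_0}\Big(1-\frac1{mn_0}\Big)^m\ge\frac12n_0^{-2n_0}=\frac12K^{-12K^6}.
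\]
Multinomial counts $C_i$ satisfy $\Pr(C_i\le c_i\text{ for all }i)\le\prod_i\Pr(C_i\le c_i)$ for any thresholds $c_i$~\cite{Mal68}. Hence the chosen index is unlucky with probability at most $\exp(-L_jK^{-12K^6}/2)\le1/K$.

The choice of $i$ depends on the sample only through the counts. Given the counts and a lucky $i$, the expected $L_1$ error of $\hat\mu_i$ is at most $\sqrt{2K^4/K^6}\le2/K$. By~\eqref{e:plugin} and $|\sigma|(\Theta)\le2$,
\[
\E\sum_\theta\sigma(\theta)\phi_i(\omega_i(\theta))\ge G-8/K.
\]

Let $H^+=\{u:\gamma(u)>K^{-2}\}$. This set contains $H$ and has at most $2K^2$ elements. Call $u$ \emph{confused at $i$} if $\psi_{j,i}(u)=\psi_{j,i}(u')$ for some $u'\in H^+\setminus\{u\}$. By Lemma~\ref{l:hash}(a), each key is confused with probability at most $2/K$. If $u$ is not confused and $t_u=v$, then the output at $(j+1,i',\psi_{j+1,i'}(u),t)$ is exactly $\phi_i(\omega_i(u,v))$. Confused keys therefore change the expectation above by at most $2\cdot(2/K)\cdot|\sigma|(\Theta)\le8/K$, and
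\begin{equation}\label{e:val}
\val_{j+1}\ge G-16/K.
\end{equation}

\emph{Lower bound on $G$.} Partition the keys into
\[
\cU_\hi=\{\gamma>1/K_j\},\qquad\cU_\md^j=\{1/K_{j+1}<\gamma\le1/K_j\},\qquad\cU_\lo=\{\gamma\le1/K_{j+1}\}.
\]
Let $\sigma_\lo$ be the restriction of $\sigma$ to $\cU_\lo$. Define
\[
y_i(u,v)=\begin{cases}
\sign\sigma(u,v)&\text{if }u\in\cU_\hi\cap H,\\
-1&\text{if }u\in\cU_\hi\setminus H,\\
\sign\sigma_\lo\{(u',v'):\psi_{j,i}(u')=\psi_{j,i}(u)\}&\text{if }u\notin\cU_\hi.
\end{cases}
\]
Among pairs whose keys are not confused at $i$, the value $y_i$ is a function of the tag. To see this, take two such pairs with the same tag. If one key lies in $\cU_\hi\subseteq H^+$, the keys coincide, and if that key also lies in $H$, the tag determines $v$. If neither key lies in $\cU_\hi$, then $y_i$ depends only on the common hash.

Any $\pm1$-valued function of the tag gives a lower bound on $\sum_\omega|\sigma\{\omega_i=\omega\}|$. Paying $8/K$ for confused keys as before, we get
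\[
G+\frac8K\ge\E_i\sum_\theta\sigma(\theta)y_i(\theta)\ge|\sigma|(\cU_\hi)-2\lambda(\cU_\hi\setminus H)+F_j(\sigma_\lo)-\gamma(\cU_\md^j).
\]
Since $|\cU_\hi|\le2K$, we have $\lambda(\cU_\hi\setminus H)\le2/K$. In the other direction, $\sum_{u\in\cU_\lo}c_u^2\le2/K_{j+1}\le K^{-6}$, so~\eqref{e:norms} gives
\[
\|\sigma\|_{(j)}\le|\sigma|(\cU_\hi)+\gamma(\cU_\md^j)+F_j(\sigma_\lo)+1/K.
\]

\emph{Summing over levels.} The last two displays and~\eqref{e:val} show that, for $j<J$,
\[
\|\sigma\|_{(j)}-\val_{j+1}\le2\gamma(\cU_\md^j)+29/K_j.
\]
The sets $\cU_\md^j$ are disjoint, $\gamma$ has total mass $2$, and $\|\sigma\|_{(J)}-\val_1\le4$. Thus
\[
\sum_{j=1}^J\big(\|\sigma\|_{(j)}-\val_j\big)\le4+4+29\sum_jK_j^{-1}\le10.
\]
The main points contribute at most $10\eps/(4J)$ to the excess risk. The clue points contribute at most $\alpha\le\eps/\ell\le\eps/J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:tight}]
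Choose $\hat\lambda$ so that $p_{\hat\lambda}$ is closest in $L_1$ to the empirical distribution of the majority sample. Since $\nmaj\ge m^3$ and $|\cX|\le m$,
\[
\E\|p_{\hat\lambda}-p_1\|_1\le2\sqrt{|\cX|/\nmaj}\le2/m.
\]
Run the algorithm of Lemma~\ref{l:known} with $\hat\lambda$, which is independent of the minority sample. By~\eqref{e:excess}, replacing $p_{\hat\lambda}$ by $p_1$ changes the excess risk of any classifier by at most $\frac12\|p_{\hat\lambda}-p_1\|_1$. Hence $\M\le4\eps/J+1/m\le5\eps/J$. With Lemma~\ref{l:us-hard}, the price is at least $J/40$.

Each $K_{j+1}$ is bounded by a fixed number of iterated exponentials of $K_j$, and $|\cX|$ is bounded in the same way in terms of $\ell$. So $\log^*|\cX|=O(J)$. When $m$ exceeds a universal constant, the largest $J$ with $|\cX|\le m$ is therefore at least $2$ and at least a constant multiple of $\log^*m$. For the remaining values of $m$, the claim holds after decreasing $c$, since every price is at least $1$.
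\end{proof}

\subsection{Proof of Proposition~\ref{p:nonconvex}}\label{a:nonconvex}
Let $q>2m$ be prime and let $\cX=\mathbb F_q^2$. Let $\cD$ consist of the uniform distributions on the graphs of polynomials of degree at most $m$.

With probability at least $1-m^2/q$, the first $m+1$ majority points have distinct first coordinates, and they then determine the majority polynomial. Predicting $1$ exactly on its graph is a Bayes rule. Thus $\M\le m^2/q$.

For the undersampled problem, draw the two polynomials independently and uniformly. At least $q-2m$ first coordinates do not occur in the data. At each of them, the values of the two polynomials are independent and uniform given the data. On the corresponding column of $\cX$, the posterior mean of $g$ vanishes, while the posterior mean of $\sum|g|$ is $\frac2q(1-\frac1q)$. Lemma~\ref{l:bayes} gives $\Mus\ge\frac12(1-2m/q)(1-1/q)$. Now take $q$ large.\qed

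\section{Proofs in the group-covariate shift setting}
In this setting, the excess risk of $f$ is $\int|\eta|\,\one(f\ne\sign\eta)\,\mathrm d\ptest$.

\subsection{Proof of Theorem~\ref{t:gs-lower}}\label{a:gs-lower}
Fix $\theta_a,\theta_b\in[0,1]$ with $|\theta_a-\theta_b|\le\delta$. Put
\[
N=1+\theta_a\nmaj+\theta_b\nmin,\qquad K=\lceil N^{sr}\rceil,\qquad\gamma=\min\{1/4,\,2^{-1/s}a\}\,N^{-r}.
\]
Since $K\le2N^{sr}$, we have $\gamma\le aK^{-1/s}$. Take the sets $I_j$ and the functions $\eta_v$ from (H2). Let $\pa$ put mass $\theta_a/K$ uniformly on each of $I_1,\dots,I_K$, and its remaining mass uniformly on $I_0$. Define $\pb$ in the same way from $\theta_b$. The overlap is $1-|\theta_a-\theta_b|\ge\tau$.

If $v$ and $v'$ differ in one coordinate, the KL divergence between the laws of the training set is
\[
\frac{N-1}K\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{4N\gamma^2}K\le\frac14,
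\]
where we used $(2+s)r=1$. By Pinsker's inequality, their total variation distance is at most $1/2$. So for uniform $v$ and any $x\in I_j$ with $j\ge1$, every algorithm predicts $-v_j$ at $x$ with probability at least $1/4$. The sets $I_1,\dots,I_K$ have total test mass $(\theta_a+\theta_b)/2$, so
\[
\M(\GS)\ge(\theta_a+\theta_b)\gamma/8.
\]
The choice $\theta_a=\theta_b=1$ has $N\le3\nmaj$ and gives the first term of $\Psi$. The choice $\theta_a=0$, $\theta_b=\delta$ gives the second. Averaging the two bounds proves the theorem.\qed

\subsection{Proof of Theorem~\ref{t:gs-upper}}\label{a:gs-upper}
Both stages rely on a standard deviation bound for the squared loss.

\begin{lemma}\label{l:ls}
Let $L$ be the average squared loss on $N$ independent samples with feature distribution $\mathsf P$ and regression function $\eta$. Let $(g_i)$ be a countable family of $[-1,1]$-valued functions, with weights satisfying $\sum_ie^{-\ell(i)}\le1$. Put $\Delta(g)=\int(g-\eta)^2\,\mathrm d\mathsf P$. There is a random variable $T$ with $\E e^{NT/32}\le2$ such that, for all $i$,
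\[
\big|L(g_i)-L(\eta)-\Delta(g_i)\big|\le\frac{\Delta(g_i)}2+\frac{32\ell(i)}N+T.
\]
\end{lemma}
\begin{proof}
The variable $X=(y-g(x))^2-(y-\eta(x))^2$ satisfies $|X|\le4$, $\E X=\Delta(g)$ and $\E X^2\le16\Delta(g)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, both choices of sign give
\[
\E\exp\Big(\frac{\pm(X-\Delta(g))-\Delta(g)/2}{32}\Big)\le1.
\]
Let $T$ be the smallest number for which the claimed inequalities hold. Bounding the supremum over $i$ and the two signs by a sum, and using independence, gives $\E e^{NT/32}\le2\sum_ie^{-\ell(i)}\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gs-upper}]
Write $\Delta_a$ and $\Delta_b$ for $\Delta$ under $\pa$ and $\pb$. Below, $C$ depends only on $A$ and $s$.

\emph{First stage.} Apply Lemma~\ref{l:ls} to $\mathcal N$ with the constant weight $A\eps^{-s}=A\nmaj\eps^2$. Put $B=32(A+1)$. Outside an event of probability at most $2\exp(-\nmaj\eps^2)=2\exp(-\eps^{-s})\le C\eps$, every $g\in\mathcal N$ satisfies
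\[
\tfrac12\Delta_a(g)-B\eps^2\le L_a(g)-L_a(\eta)\le\tfrac32\Delta_a(g)+B\eps^2.
\]
The exceptional event contributes at most $C\eps$ to the excess risk, so we condition on a majority sample outside it. Take $g_0\in\mathcal N$ with $\|g_0-\eta\|_\infty\le\eps$. Then $L_a(g_0)-\min_{\mathcal N}L_a\le(2B+2)\eps^2=(64A+66)\eps^2$, so $g_0\in W$. Comparing any $g\in W$ with $g_0$ gives $\Delta_a(g)\le C\eps^2$.

\emph{Second stage.} Let $\sigma=(\pb-\pa)_+$. This measure has mass at most $\delta$, and $\sigma\le\pb\le\pa+\sigma$. For each $j$, some $g\in W_j$ is within $2^{-j}$ of $g_0$ in the supremum norm. For this $g$,
\[
\Delta_b(g)\le\Delta_a(g)+\delta(2^{-j}+\eps)^2\le C(\eps^2+\delta4^{-j}).
\]
Apply Lemma~\ref{l:ls} to the minority sample and the family of pairs $(j,g)$ with $g\in W_j$, using the weights $\ell_j$. These are admissible because $\sum_j|W_j|e^{-\ell_j}\le\sum_{j\ge0}e^{-j-1}\le1$. By the definition of $(\hat\jmath,\hat g)$,
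\[
\tfrac12\Delta_b(\hat g)\le L_b(\hat g)-L_b(\eta)+\frac{32\ell_{\hat\jmath}}{\nmin}+T\le\tfrac32\Delta_b(g)+\frac{64\ell_j}{\nmin}+2T.
\]
Jensen's inequality gives $\E T\le32/\nmin$. So for every $j\ge0$,
\begin{equation}\label{e:oracle}
\E\Delta_b(\hat g)\le C\big(\eps^2+\delta4^{-j}+2^{js}/\nmin\big).
\end{equation}

\emph{The excess risk.} The excess risk of $\sign(\hat g)$ is at most
\[
\int|\hat g-\eta|\,\mathrm d\ptest\le\int|\hat g-\eta|\,\mathrm d\pa+\frac12\int|\hat g-\eta|\,\mathrm d\sigma\le C\eps+\min\Big\{\delta,\sqrt{\delta\,\Delta_b(\hat g)}\Big\}.
\]
Here we used $\hat g\in W$, Cauchy--Schwarz and $\sigma\le\pb$. If $\delta\nmin<1$, this is at most $C\eps+\delta\le C\Psi$. Otherwise put $\gamma=(\delta\nmin)^{-r}\le1$ and choose $j$ with $\gamma/2<2^{-j}\le\gamma$. Since $\gamma^{-s}/\nmin=\delta\gamma^2$, inequality~\eqref{e:oracle} gives $\E\Delta_b(\hat g)\le C(\eps^2+\delta\gamma^2)$. The expected excess risk is then at most $C(\eps+\delta\gamma)\le C\Psi$.
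\end{proof}

\end{document}
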